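# ASYMPTOTICALLY SHARP CONVERGENCE RADII FOR WEIGHTED-NEWTON METHODS WITH A BOUNDED DIVIDED DIFFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of convergence obtained by Sharma and Kumar for their $k$-step weighted-Newton scheme decreases geometrically with $k$. We determine how far it can be enlarged under their hypotheses when the derivative is Lipschitz continuous. Suppose that the relative deviation of the divided difference from $F'(x^*)$ has an affine bound with constant term $\beta$. Then the best radius stays bounded below if $\beta<1/2$, has order $(\ln k)/k$ if $\beta=1/2$, and has order $(2\beta)^{-k}$ if $\beta>1/2$. The asymptotic constants are found. For $\beta>1/2$ we prove two further results. Every other weight of the same convergence order, given by a real power series of radius greater than $\beta$, has a strictly worse rate. For an individual analytic system in Euclidean space, the worst divided difference gives a radius of order $(2\beta)^{-k/(d-1)}$, where $d$ is the degree of the first non-radial Taylor term.

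**Keywords:** nonlinear equations, weighted-Newton methods, frozen derivative, divided difference, optimal radius of convergence.

**AMS Subject Classification:** 65J15, 65H10, 47J25.

## 1. Introduction

Let $F:\Omega\subseteq B_1\to B_2$ be a differentiable map between real Banach spaces, with $\Omega$ open and convex, and let $x^*$ be a zero at which $F'$ is invertible. A local convergence theorem supplies a ball about $x^*$ from which an iterative method converges. For Newton's method the largest such ball is known. If $F'(x^*)^{-1}F'$ has Lipschitz constant $L$, the radius is $2/(3L)$, and a periodic orbit shows that it cannot be increased [7, 12]. Refinements by center-Lipschitz and majorant conditions can be found in [1, 4].

Extending two methods of Sharma and Arora [9], Sharma and Kumar [10] introduced the following scheme. Given $x=x_n$, compute

$$
\begin{aligned}
&A=F'(x),\qquad w_0=x-A^{-1}F(x),\qquad D=[w_0,x;F],\qquad \psi=3I-2A^{-1}D,\\
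&w_{j+1}=w_j-\psi A^{-1}F(w_j)\quad(0\le j<k),\qquad x_{n+1}=w_k .
\end{aligned}\tag{1}
$$

They obtained order $2k+2$ for smooth systems and the integral divided difference

$$
[y,x;F]=\int_0^1F'(x+\theta(y-x))\,d\theta. \tag{2}
$$

Their local theorem [10, Theorem 2.2] allows any divided difference whose relative distance from $F'(x^*)$ is bounded by a nondecreasing function $v_0$. The number $\beta=v_0(0)$ need not vanish, and all four of their examples use a constant $v_0$. This generality matters because the secant equation determines a divided difference in one direction only. For instance, Broyden's rank-one correction [2] of a fixed approximate Jacobian is a divided difference that need not tend to $F'(x^*)$.

In the Lipschitz case, the formulas of [10] give a radius of at most $(2/L)(2+2\beta)^{-k}$. In one example it falls to $2.83\times10^{-8}$ at $k=4$. A local analysis of a related family appears in [11]. We know of no earlier result that decides whether this decay is necessary.

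In this paper we show that the answer changes at $\beta=1/2$. Let $L_0\le L$ be the center-Lipschitz constant, let $v_0(s)=\beta+\gamma s$ with $\gamma\ge0$, and put

$$
K=\frac{L_0(3L-L_0)}{L+L_0}.
$$

The best radius $R_k$ that is valid in all Banach spaces satisfies

$$
\begin{aligned}
&\beta>\tfrac12: &&R_k\sim \frac2K\,(2\beta)^{-k}\quad (k\to\infty),\\
&\beta=\tfrac12: &&R_k\sim\frac{\ln k}{(3L_0+2\gamma)k}\quad (k\to\infty),\\
&\beta<\tfrac12: &&\inf_kR_k>0,\quad\text{and}\quad \inf_kR_k\sim\frac{1-2\beta}{3L_0+2\gamma}\quad(\beta\uparrow\tfrac12).
\end{aligned}\tag{3}
$$

The number $2\beta$ plays the part of the forcing term of an inexact Newton method [3]. Here, however, every iteration begins with an exact Newton step, so a value above one shrinks the ball without destroying convergence. That the choice of divided difference can affect the *order* of a method was shown in [6].

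Section 2 proves a convergence theorem, constructs matching periodic orbits and deduces (3). Section 3 shows that no other analytic weight does better. Section 4 compares the radii numerically with those of [10], and Section 5 treats individual analytic systems.

## 2. The method and its radius of convergence

Fix $0<L_0\le L$ and a continuous nondecreasing function $v_0:[0,\infty)\to[0,\infty)$, and put $\beta=v_0(0)$. Write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. The hypotheses (A) are the following, for all $x,y\in\Omega$:

- (a1) $F$ is continuously Fréchet differentiable, and $[x,y;F]\in\mathcal L(B_1,B_2)$ satisfies $[x,y;F](x-y)=F(x)-F(y)$.
- (a2) $F(x^*)=0$ and $\Gamma=F'(x^*)^{-1}\in\mathcal L(B_2,B_1)$.
- (a3) $\|\Gamma(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|$ and $\|\Gamma(F'(x)-F'(y))\|\le L\|x-y\|$.
- (a4) $\|\Gamma([x,y;F]-F'(x^*))\|\le v_0(\|x-x^*\|+\|y-x^*\|)$.

These are the convergence hypotheses of [10] with $\omega_0(t)=L_0t$ and $\omega(t)=Lt$, except for a bound on $\|\Gamma F'\|$ that is discussed in Remark 2.1. Under (a3), the operator (2) satisfies (a4) with $v_0(s)=L_0s/2$.

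Call $x_0$ a *failure* if $\bar U(x^*,\|x_0-x^*\|)\subseteq\Omega$ and the sequence (1) started at $x_0$ is undefined or does not converge to $x^*$. The *optimal radius* $R_k$ is the infimum of $\|x_0-x^*\|$ over all failures of all problems satisfying (A).

The scheme is unchanged by translation and by multiplying $F$ and its divided difference by $\Gamma$. In the proofs we therefore take $B_1=B_2$, $x^*=0$ and $F'(0)=I$. In the proofs of Sections 2 and 3 we also rescale so that $L_0=1$, which gives $1\le K<3$.

2.1. **Local convergence.** On $[0,1/L_0)$ define

$$
g(t)=\frac{Kt}{2(1-L_0t)},\qquad b(t)=v_0\big((1+g(t))t\big),\qquad
\tau(t)=\frac{2b(t)+L_0t+L_0^2t^2}{(1-L_0t)^2}.
$$

Note that

$$
\tau(t)-1=\frac{2b(t)+3L_0t-1}{(1-L_0t)^2}. \tag{4}
$$

Define also

$$
s_0(t)=tg(t),\qquad s_{j+1}(t)=\tau(t)s_j(t)+\frac{L_0}{2}\big(1+\tau(t)\big)s_j(t)^2 .
$$

The functions $s_j(t)/t$ and $\tau(t)^kg(t)$ increase continuously and strictly from $0$ to $\infty$. Hence there are unique numbers $r_k\le\rho_k$ in $(0,1/L_0)$ with

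$$
\max_{0\le j\le k}s_j(r_k)=r_k,\qquad \tau(\rho_k)^kg(\rho_k)=1. \tag{5}
$$

**Theorem 2.1.** *Suppose that (A) holds, that $t_0=\|x_0-x^*\|<r_k$ and that $\bar U(x^*,t_0)\subseteq\Omega$. Then (1) is well defined, stays in this ball and converges to $x^*$, with*

$$\|x_{n+1}-x^*\|\le s_k(\|x_n-x^*\|).$$

*In particular, $R_k\ge r_k$.*

**Proof.** Let $0<t=\|x\|\le t_0$ and $P=I-A$. Then $\|P\|\le t$, so $\|A^{-1}\|\le1/(1-t)$. The two inequalities in (a3) give

$$
\|Ax-F(x)\|=\Big\|\int_0^1\big(F'(x)-F'(\theta x)\big)x\,d\theta\Big\|
\le\int_0^t\min\{L(t-s),\,t+s\}\,ds=\frac{Kt^2}{2}. \tag{6}
$$

Thus $\|w_0\|\le s_0(t)<t$, and $E=D-I$ satisfies $\|E\|\le b(t)$. Put $T=I-\psi A^{-1}$. Since $A^2-3A+2I=P+P^2$, we have

$$
T=A^{-1}(P+P^2+2E)A^{-1},\qquad \|T\|\le\tau(t).
$$

Moreover,

$$
w_{j+1}=Tw_j-(I-T)\big(F(w_j)-w_j\big),\qquad \|F(w_j)-w_j\|\le\tfrac12\|w_j\|^2 .
$$

By induction, $\|w_j\|\le s_j(t)<t$ for $j\le k$. Each iteration therefore multiplies the error by at most $s_k(t_0)/t_0<1$. $\square$

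If $\tau(t)+L_0s_0(t)\le1$, the sequence $s_j(t)$ is nonincreasing. Consequently,

$$
g(t)<1\ \text{ and }\ \tau(t)+L_0s_0(t)\le1\quad\Longrightarrow\quad r_k>t\ \text{ for every }k. \tag{7}
$$

2.2. **Sharpness.** We shall use the condition

$$
v_0(s)\ge L_0s/2\qquad\text{for }0\le s\le 2/(5L_0). \tag{8}
$$

It ensures that (a4) admits the integral divided difference near $x^*$, and it holds whenever $\beta\ge1/5$.

**Theorem 2.2.** *Suppose that (8) holds and that $L_0\rho_k<1/5$. Then there is a problem satisfying (A) in $\mathbb R^5$, with the $\ell_1$ norm and $\Omega=U(x^*,1/(5L_0))$, for which (1) has an orbit of period five on the sphere $\|x-x^*\|=\rho_k$. In particular, $R_k\le\rho_k$.*

**Proof.** Put $t=\rho_k$, and let $g,b,\tau,s_0$ denote the values at $t$. Since $t<1/5$, we have $g\le3/8$. Hence $\tau>1$ by (5), and (4) gives

$$
b\ge\frac{1-3t}{2}\ge t. \tag{9}
$$

Define $f\in C^1(\mathbb R)$ by $f(0)=0$ and

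$$
f'(s)=\max\{-s,\ t-L(t-s)\}\quad(0\le s\le t),
$$

with $f'=0$ for $s\le0$ and $f'=t$ for $s\ge t$. Then $f'$ is $L$-Lipschitz and $|f'(s)|\le|s|$. The integral in (6) shows that $t^2-f(t)=Kt^2/2$. With indices modulo 5, set

$$
F_i(x)=x_i(1-x_{i-1}-x_{i-2})+f(x_{i-1}).
$$

Column $i$ of $F'(x)-I$ is

$$
\big(f'(x_i)-x_{i+1}\big)e_{i+1}-x_{i+2}e_{i+2}-(x_{i-1}+x_{i-2})e_i .
$$

Each of the five coordinates occurs here exactly once. The operator norm is the largest column norm, so (a3) follows.

Let $x=te_i$. Then

$$
Ae_i=e_i+te_{i+1},\qquad Ae_{i+1}=(1-t)e_{i+1},\qquad Ae_{i+2}=(1-t)e_{i+2}.
$$

Also $F(x)=te_i+f(t)e_{i+1}$, so $w_0=A^{-1}(Ax-F(x))=s_0e_{i+1}$. At the pair $(w_0,x)$ define the divided difference to be $I+E$, where

$$
Ee_i=\frac{(bs_0+f(t))e_{i+1}-f(s_0)e_{i+2}}{t},\qquad
Ee_{i+1}=be_{i+1},\qquad Ee_{i+2}=\frac{1-3t}{2}e_{i+2},
$$

and $Ee_{i+3}=Ee_{i+4}=0$. We have $E(w_0-x)=f(s_0)e_{i+2}-f(t)e_{i+1}$, which is the secant equation. By (9) and $|f(s)|\le s^2/2$,

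$$
\|Ee_i\|\le bg+\frac t2(1+g^2)\le\Big(\frac38+\frac{73}{128}\Big)b<b .
$$

Hence $\|E\|=b$, as (a4) permits. Do this for each of the five values of $i$, and use (2) at all other pairs. Those pairs satisfy (a4) by (8).

These choices give

$$
\psi A^{-1}e_{i+1}=(1-\tau)e_{i+1},\qquad \psi A^{-1}e_{i+2}=0 .
$$

Since $F(se_{i+1})=se_{i+1}+f(s)e_{i+2}$, the weight annihilates the nonlinear part of each residual. It follows that $w_j=\tau^js_0e_{i+1}$. All these points lie in $\Omega$, and $w_k=te_{i+1}$ by (5). $\square$

**Remark 2.1.** The example satisfies $\|\Gamma F'(x)\|\le1+L_0\|x-x^*\|$. The additional hypothesis $\|\Gamma F'(x)\|\le v(\|x-x^*\|)$ of [10] therefore holds on a ball independent of $k$ whenever $v(0)>1$.

The divided difference can also be made continuous. Near one of the five special pairs, let $\bar D$ be the operator (2), and put

$$
D_1(y,z)=I+E+\big(F(y)-F(z)-(I+E)(y-z)\big)\frac{(y-z)^T}{\|y-z\|_2^2}.
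$$

Set $a=v_0-\|\bar D-I\|$ and $a'=(\|D_1-I\|-v_0)_+$, with $v_0$ evaluated at $\|y\|+\|z\|$. At the pair, $a'=0$, and $a>0$ by (9). Let $0\le\chi\le1$ be a continuous cutoff with small support that equals one there. Then $(1-\theta)\bar D+\theta D_1$, with $\theta=\chi a/(a+a')$, satisfies (a1) and (a4) and preserves the orbit.

The two bounds on $R_k$ merge as soon as they are small, uniformly in all the data.

**Theorem 2.3.** *Let $0<\varepsilon<1$. For every $k$, $L_0$, $L$ and $v_0$ satisfying (8) and $L_0\rho_k\le\frac12(\varepsilon/2)^{2/\varepsilon^2}$, we have*

$$(1-\varepsilon)\rho_k\le r_k\le R_k\le\rho_k .$$

**Proof.** Put $\rho=\rho_k$. Since $\rho<1/8$, only the first inequality remains to be proved. Let $t=(1-\varepsilon)\rho$ and $\lambda=\ln\tau(\rho)$. From $e^{-k\lambda}=g(\rho)\le2\rho$ we obtain

$$
k\lambda\ge2\varepsilon^{-2}\ln(2/\varepsilon). \tag{10}
$$

The numerator of $\tau$ is increasing, so

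$$
\tau(t)\le e^\lambda\Big(\frac{1-\rho}{1-t}\Big)^2\le\tau_1:=e^{\lambda-2\varepsilon\rho}.
$$

As $\tau_1>1/3$, we have $(1+\tau_1)/2\le2\tau_1$. Writing $s_j=s_j(t)$ and using $g(t)\le(1-\varepsilon)g(\rho)$, we get

$$
s_0\le te^{-\varepsilon-k\lambda},\qquad s_{j+1}\le s_j\exp(\lambda-2\varepsilon\rho+2s_j). \tag{11}
$$

Let $\bar s_j=t\exp(-(k-j)\lambda-j\varepsilon\rho)$. We claim that

$$
2\sum_{i<j}\bar s_i\le\varepsilon+j\varepsilon\rho\qquad(0\le j\le k). \tag{12}
$$

If $\lambda\ge2\rho/\varepsilon$, then $\sum_{i<k}\bar s_i\le\rho/(e^\lambda-1)\le\varepsilon/2$. Otherwise $\varepsilon\rho>\varepsilon^2\lambda/2$, and (10) gives $\bar s_i\le\rho e^{-\varepsilon^2k\lambda/2}\le\varepsilon\rho/2$ for each $i\le k$. This proves (12).

Induction with (11) and (12) now yields $s_j\le\bar s_j<t$ for $0\le j\le k$. Hence $t<r_k$. $\square$

**Corollary 2.1.** *For $v_0(s)=\beta+\gamma s$ and fixed $L_0,L,\gamma$, the relations (3) hold.*

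**Proof.** If $\beta\ge1/2$, then $\tau(t)>1$ for every $t>0$. Thus $\rho_k\to0$, and $R_k\sim\rho_k$ by Theorem 2.3.

For $\beta>1/2$, we have $g(\rho_k)\le(2\beta)^{-k}$, so $k\rho_k\to0$. Hence $\tau(\rho_k)^k\sim(2\beta)^k$, and (5) gives the first relation.

For $\beta=1/2$, formula (4) gives $\ln\tau(t)\sim(3+2\gamma)t$ as $t\to0$. By (5),

$$(3+2\gamma)k\rho_k\sim\ln(1/\rho_k).$$

Taking logarithms shows that $\ln(1/\rho_k)\sim\ln k$, and the second relation follows.

For $\beta<1/2$, the second condition in (7) reads $(3+2\gamma)t+O(t^2)\le1-2\beta$. This gives both lower bounds in the last line of (3). As $\beta\uparrow1/2$, the root $\rho_\infty$ of $\tau=1$ is asymptotic to $(1-2\beta)/(3+2\gamma)$. Since $\limsup_k\rho_k\le\rho_\infty$, Theorem 2.2 gives the matching upper bound. $\square$

## 3. Optimal weight

We next ask whether another weight could raise the threshold $1/2$ or reduce the base $2\beta$. In (1), replace $\psi$ by

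$$
\psi=I-\phi(Z),\qquad Z=A^{-1}D-I,
$$

where $\phi$ is a real power series. The choice in [10] is $\phi(z)=2z$. For the scalar equation $x+x^2=0$ we have $w_0\sim x^2$, $Z=-x+O(x^2)$ and

$$
w_{j+1}=\big(\phi(0)+(2-2\phi(0)-\phi'(0))x+O(x^2)\big)w_j .
$$

Order $2k+2$ therefore requires $\phi(0)=0$ and $\phi'(0)=2$. Let $R_k(\phi)$ denote the optimal radius of the modified scheme under (A).

**Theorem 3.1.** *Let $\beta=v_0(0)>0$. Let $\phi(z)=2z+\cdots$ have real coefficients and radius of convergence greater than $\beta$, and put $\mu=\max_{|z|=\beta}|\phi(z)|$, with $z$ complex.*

*(i) If $\mu<1$, then $\inf_kR_k(\phi)>0$.*

*(ii) If $\mu>1$, then $R_k(\phi)^{1/k}\to1/\mu$.*

*(iii) We have $\mu\ge2\beta$, with equality only for $\phi(z)=2z$.*

**Proof.** Let $\mu<\mu_1<\mu_2$. Choose $\beta<\beta_1<\beta_2$ below the radius of convergence so that $|\phi|\le\mu_1$ on $|z|=\beta_2$. Cauchy's estimates for the coefficients of $\phi^j$ give

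$$
\|\phi(Z)^j\|\le C\mu_1^j\quad\text{if }\|Z\|\le\beta_1,\qquad C=(1-\beta_1/\beta_2)^{-1}.
$$

For small $t=\|x\|$ we do have $\|Z\|\le(b(t)+t)/(1-t)\le\beta_1$. The norm $\|w\|_Z=\sup_{j\ge0}\mu_1^{-j}\|\phi(Z)^jw\|$ lies between $\|w\|$ and $C\|w\|$, and in this norm $\phi(Z)$ is bounded by $\mu_1$. Now

$$
w_{j+1}=\phi(Z)w_j+(I-\phi(Z))\big(w_j-A^{-1}F(w_j)\big),
$$

and $\|w_j-A^{-1}F(w_j)\|\le3t\|w_j\|$ when $\|w_j\|\le t\le1/2$. Hence there is $t_1>0$, independent of $k$ and of the problem, such that for $t\le t_1$,

$$\|w_j\|\le CK\mu_2^jt^2$$

as long as the preceding points have norm at most $t$. It follows that

$$
R_k(\phi)\ge\min\big\{t_1,\ (2CK)^{-1}\max\{1,\mu_2\}^{-k}\big\}.
$$

This proves (i) and the lower bound in (ii).

For the upper bound let $\mu>1$, and choose $z$ with $|z|=\beta$ and $|\phi(z)|=\mu$. Put

$$
t=\frac{2\mu^{-k}}{1-\mu^{-2}},\qquad c=\Big(\frac{\mu}{\phi(z)}\Big)^k,\qquad f(s)=\frac12\Big(s-\frac t\mu\Big)_+^2 .
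$$

On the real space $\mathbb C^2$ with norm $|\xi|+|\eta|$, define

$$
F(\xi,\eta)=\big(\xi+cf(|\eta|),\ \eta+cf(|\xi|)\big),\qquad \Omega=U(0,\beta).
$$

The function $f(|\xi|)$ is half the squared distance to a disc, so its gradient is 1-Lipschitz. Thus (a3) holds, and (2) satisfies (a4) on $\Omega$.

At $x=(t,0)$, the operator $A$ is the identity on $\{0\}\times\mathbb C$. Moreover $w_0=(0,cs)$, where $s=tf'(t)-f(t)=\mu^{-k}t$. At this pair replace (2) by

$$
D(\xi,\eta)=\Big(\xi,\ (1+z)\eta+\frac{c(zs+f(t))}{t}\operatorname{Re}\xi\Big).
$$

The secant equation holds, and $\|D-I\|=\|Z\|=\beta$ for large $k$. On $\{0\}\times\mathbb C$ the operator $Z$ is multiplication by $z$. Since $F(0,\eta)=(0,\eta)$ for $|\eta|\le t/\mu$, induction gives $w_j=(0,\phi(z)^jcs)$ for $j\le k$. In particular, $w_k=(0,t)$.

The symmetric choice of $D$ sends $(0,t)$ back to $(t,0)$. Hence $R_k(\phi)\le t$ for large $k$, which completes (ii).

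Finally, (iii) is the maximum principle for $\phi(z)/z$, whose value at zero is $2$. $\square$

The last step is the Schwarz lemma, used in the same way as Zarantonello's lemma for linear iterations with spectrum in a disc [8]. It shows that every other such series of radius greater than $1/2$ suffers geometric decay already at some $\beta<1/2$. For Ostrowski's weight $(2A^{-1}D-I)^{-1}$, used for systems in [5], we have $\mu=2\beta/(1-2\beta)$ when $\beta<1/2$. Its threshold is therefore $1/4$.

**Remark 3.1.** The restriction to analytic weights is needed. Suppose that $\psi$ in (1) is replaced by $I$ whenever $\|Z\|>1/4$. Then $\|I-\psi\|\le1/2$ always. With $L_0=1$ and $\|w_j\|\le t\le2/11$,

$$
\|w_{j+1}\|\le\frac{3t/2+(1+t/2)/2}{1-t}\,\|w_j\|\le\|w_j\|,
$$

while $\|w_0\|\le t/3$. This safeguarded scheme has radius at least $2/(11L_0)$ for every $k$ and every divided difference.

## 4. Numerical examples

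**Example 4.1.** Take $L_0=L$ and $v_0\equiv2$, as in [10, Example 4.4]. Table 1 compares the radius $r^*$ reported there with the solutions of (5). The values of $Lr_k$ are rounded down and those of $L\rho_k$ are rounded up. For $k=1$ the hypothesis $L_0\rho_k<1/5$ of Theorem 2.2 fails.

Table 1. Bounds for $L_0=L$ and $v_0\equiv2$.

| $k$ | $Lr^*$ from [10] | Lower bound $Lr_k$ | Upper bound $L\rho_k$ |
|---|---|---|---|
| 1 | $3.9\times10^{-2}$ | 0.219 | – |
| 2 | $9.8\times10^{-4}$ | 0.0786 | 0.0793 |
| 3 | $2.2\times10^{-5}$ | 0.0254 | 0.0256 |
| 4 | $5.0\times10^{-7}$ | 0.00725 | 0.00727 |

We have not determined $R_k$ exactly for fixed $k$, but for $k=2,3,4$ the bounds differ by less than one percent. At $k=4$ the radius of [10] is enlarged by a factor above $10^4$.

**Example 4.2.** For the integral divided difference we may take $v_0(s)=L_0s/2$. At $L_0t=1/5$ we have $g\le3/8$, and the second condition in (7) becomes

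$$
\frac45+\frac g5\Big(1+\frac{16}{25}\Big)\le1,
$$

which is true. Thus **with (2), the scheme has radius at least $1/(5L_0)$ for every $k$.**

The examples of [10] use (2), so the decay in their tables can be removed entirely once the constant bound $v_0$ is replaced by this one. For the integral equation of [10, Example 4.2], where $L_0=15$, the radius is at least $1/75$. The value reported there for $k=4$ is $4.55\times10^{-6}$.

## 5. Applications

The systems constructed so far were designed to be extremal. We now fix an arbitrary analytic system and vary only the divided difference.

Let $F$ be real analytic near a simple zero in $\mathbb R^m$, with the Euclidean norm. After normalization,

$$F(x)=x+\sum_{j\ge2}Q_j(x),$$

where $Q_j$ is a homogeneous polynomial map of degree $j$. Call $Q_j$ *radial* if $Q_j(x)\in\mathbb Rx$ for every $x$. Let $d$ be the least degree of a non-radial term, with $d=\infty$ if there is none.

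Fix $\beta>1/2$ and a ball $\Omega$ about $0$ on which the series converges and $\|F'-I\|\le\beta$. Call a divided difference on $\Omega$ *admissible* if $\|[x,y;F]-I\|\le\beta$ at all pairs. Continuity is not required.

**Theorem 5.1.** *If $d=\infty$, then (1) converges on a ball independent of $k$ and of the divided difference. If $d<\infty$, there are positive constants $C_1,C_2,k_0$ with the following properties.*

*(i) For every admissible divided difference and every $k\ge k_0$, the scheme converges to $0$ whenever $\|x_0\|\le C_1(2\beta)^{-k/(d-1)}$.*

*(ii) There is one admissible divided difference for which, for every $k\ge k_0$, the scheme has a nonzero periodic orbit within distance $C_2(2\beta)^{-k/(d-1)}$ of $0$.*

**Proof.** For small $x\ne0$, put $t=\|x\|$ and $h=w_0-x\ne0$, and let $\bar D$ be the operator (2) at $(w_0,x)$. The secant equation says precisely that $D=\bar D+G$ with $Gh=0$.

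If $d=\infty$, the line $\mathbb Rx=\mathbb Rh$ is invariant under $F$, $A$ and $\bar D$, and $G$ vanishes on it. The iterates then coincide with those obtained from (2), and Example 4.2 applies on a small ball.

Let $d<\infty$, so that $m\ge2$. For a radial term, the identities $x_iQ_{j,l}=x_lQ_{j,i}$ between its components show that $Q_j$ is a scalar polynomial times $x$. Hence, with $Q=Q_d$ and a polynomial $a$ satisfying $a(0)=1$,

$$
F(x)=a(x)x+Q(x)+O(\|x\|^{d+1}). \tag{13}
$$

*One iteration.* Fix $M>0$, let $D$ be admissible, and assume $(2\beta)^kt^{d-1}\le M$. Then $kt\to0$ uniformly as $k\to\infty$, and $\|G\|\le\beta+O(t)$. From now on $k$ is large, and implied constants depend only on $F$, $\beta$ and $M$.

By (13), $Ax$ differs from a multiple of $x$ by $O(t^d)$, and so does $A^{-1}x$. Also

$$Ax-F(x)=(a'(x)x)\,x+(d-1)Q(x)+O(t^{d+1}).$$

Therefore $w_0=\alpha x+(d-1)Q(x)+O(t^{d+1})$ for a scalar $\alpha=O(t)$. Let $\Pi$ be the orthogonal projection onto $h^\perp$. Since $\Pi x=\Pi w_0$, we obtain

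$$
\Pi w_0=(d-1)\Pi Q(x)+O(t^{d+1}). \tag{14}
$$

Introduce the norm $|w|=\max\{\|\Pi w\|,\ t^{d-2}\|w\|\}$. Since $G=G\Pi$,

$$
|Gw|\le\|Gw\|\le\|G\|\,|w|,\qquad |w_0|\le c_0t^d, \tag{15}
$$

where $c_0$ depends only on $F$.

For $y$ on the segment from $x$ to $w_0$ we have $\Pi y=\Pi w_0$, and hence $|y|=O(t^{d-1})$. Moreover,

$$
F'(y)w-w=(a(y)-1)w+(a'(y)w)\,y+O(t^{d-1}\|w\|).
$$

Because $t^{d-1}\|w\|\le t|w|$, the operators $A-I$ and $\bar D-I$ are $O(t)$ in both norms. Likewise (13) shows that $F(w)-w$ is $O(t)$ relative to $w$ in both norms when $\|w\|\le c_1t$, where $c_1=2(2\beta+1)c_0M+1$. As long as $\|w_j\|\le c_1t$, the scheme thus gives

$$
w_{j+1}=2Gw_j+\Delta_j,\qquad |\Delta_j|=O(t)|w_j|,\qquad \|\Delta_j\|=O(t)\|w_j\| .
$$

By (15) and induction, for $j<k$,

$$
|w_j|\le(2\beta+O(t))^j|w_0|\le2c_0Mt,\qquad
\|w_{j+1}\|\le2\|G\|\,|w_j|+O(t^2)\le c_1t .
$$

So the recursion is valid throughout. Summing its errors gives $|w_{k-1}-(2G)^{k-1}w_0|=O(kt^2)$. One more step, together with (15), gives the Euclidean estimate

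$$
w_k=(2G)^kw_0+O(kt^2). \tag{16}
$$

*Proof of (i).* By (15), $\|(2G)^kw_0\|\le2c_0Mt$. For $M=1/(8c_0)$ and large $k$, formula (16) gives $\|w_k\|\le t/2$.

*Proof of (ii).* Since $Q$ is not radial, some plane has a unit circle $\theta\mapsto u_\theta$ on which the trigonometric polynomial $\langle Q(u_\theta),u_{\theta+\pi/2}\rangle$ is not identically zero. Avoiding its finitely many zeros at both $\theta$ and $\theta+\pi/2$, we find orthonormal vectors $u,u'$ with

$$
q=(d-1)|\langle Q(u),u'\rangle|>0,\qquad q'=(d-1)|\langle Q(u'),u\rangle|>0 .
$$

Choose $c,c'>0$ with $c'=qc^d$ and $c=q'(c')^d$. Set

$$
\sigma=(1-2/k)(2\beta)^k,\qquad t=c\,\sigma^{-1/(d-1)},\qquad t'=c'\sigma^{-1/(d-1)} .
$$

Then $\sigma qt^d=t'$ and $\sigma q'(t')^d=t$, and (16) applies at both radii with a fixed $M$.

Let $x=\pm tu$, and choose $e=\pm u'$ so that $\langle Q(x),e\rangle>0$. Since $h=-x+O(t^2)$, the unit vector $\nu=\Pi e/\|\Pi e\|$ equals $e+O(t)$. By (14),

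$$\langle\nu,w_0\rangle=qt^d(1+O(t)).$$

For $\|y\|\le k^{-2}$ define

$$
2G_y=\sigma^{1/k}\big(1+\langle\nu,y\rangle\big)^{-1+1/k}(\nu+y)\nu^T .
$$

Then $G_yh=0$ and $(2G_y)^k=\sigma(\nu+y)\nu^T$. Since $\|\nu+y\|/(1+\langle\nu,y\rangle)=1+O(k^{-4})$, we also have

$$\|G_y\|=\beta\big(1-2k^{-2}+O(k^{-3})\big).$$

As $\|\bar D-I\|=O(t)$ is exponentially small, $\bar D+G_y$ is admissible. With this choice, (16) becomes

$$
w_k=t'\big(e+y+\eta(y)\big),
$$

where $\eta$ is continuous and $\|\eta(y)\|=O(kt)\le k^{-2}$. Brouwer's theorem supplies $y=-\eta(y)$, and then $w_k=t'e$.

The same argument applies at $\pm t'u'$. We have thus chosen the divided difference at four pairs so that (1) maps $\{\pm tu,\pm t'u'\}$ into itself. This set contains a periodic orbit. Since $\sigma$ increases strictly with $k$, different values of $k$ use different pairs. Taking (2) at all remaining pairs defines a single admissible divided difference. $\square$

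**Problem 5.1.** Consider the first test system of [10]:

$$
x_1+e^{x_2}-\cos x_2=0,\qquad 3x_1-\sin x_1-x_2=0 .
$$

Its normalized quadratic term is $x_2^2(1/3,\,2/3)^T$, so $d=2$. For every $\beta>1/2$, the worst admissible divided difference gives a ball of radius of exact order $(2\beta)^{-k}$. With (2), the radius stays bounded below.

**Problem 5.2.** For $F(x)=(x_1+x_2^2/2,\ x_2+x_1^2/2)^T$ we have $L_0=L=K=1$. With $u=e_1$ and $u'=e_2$, the preceding proof gives $q=q'=1/2$ and $c=c'=2$. The periodic orbits lie at distance $(2+o(1))(2\beta)^{-k}$ from the zero. Hence, when $L_0=L$, the constant in the first line of (3) is attained by one quadratic system and one divided difference in the Euclidean plane. Dimension two is the least possible, because every analytic scalar equation has $d=\infty$.
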